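\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newcommand{\bq}{\mathbf q}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\PoA}{\operatorname{PoA}}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newtheorem*{obsone}{Observation 1}
\newtheorem*{thmone}{Theorem 1}
\newtheorem*{thmtwo}{Theorem 2}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A Short Proof of the Price-of-Anarchy Bound\\
for Offline Matching of Romantic Partners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dating site that wants its users to return has a reason to withhold their
best matches. Abeliuk, Elbassioni, Rahwan, Cebrian and Rahwan studied a site
that chooses a fractional matching offline, with utilities in $[0,1]$. Each
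user's return probability is a twice-differentiable, strictly concave function
of utility that vanishes at $0$ and $1$. They proved that such a site delivers
a fraction of the optimal welfare that depends on these functions but not on
the number of users. Their proof combines Karush--Kuhn--Tucker multipliers with
the dual of an auxiliary linear program. Here, we prove the same theorem in a
few lines, by differentiating the site's objective along the segment from its
own optimum to the users' optimum. The same computation gives a strictly better
constant, which is the best possible if arbitrarily many users may share a
return function. For the return function $u(1-u)$, the guarantee rises from
about $0.18$ to $5(3-\sqrt5)/8\approx0.477$.
\end{abstract}

A dating site loses a customer when it serves him very badly, and also when it
serves him perfectly. A site that maximizes engagement therefore prefers
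matches of intermediate quality. Abeliuk, Elbassioni, Rahwan, Cebrian and
Rahwan~\cite{AERCR} modeled this conflict and measured its cost by the price of
anarchy~\cite{KP}. Their main theorem concerns a site that knows all its users
in advance and whose users return with probabilities that are strictly concave
in their utilities (assumptions (A1)--(A3) below). It bounds the fraction of
welfare that survives by a positive constant, however large the market.

The proof in~\cite{AERCR} starts from the Karush--Kuhn--Tucker (KKT) conditions
of the site's problem, with three families of multipliers. It divides the users
into two classes and sets up a new matching problem for one class. The
multipliers are then rescaled into a feasible dual solution of that problem,
and the estimates for the two classes are recombined. Yet no feature of the
matching constraints is visible in the final bound. This suggests a question:

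\emph{Can the bound be read off from the users' utilities alone, without
multipliers or duality?}

We show that it can. Weight each user by the site's marginal gain from his
utility, scaled to lie in $[0,1]$. The site's matching is optimal for the
weighted welfare, and a user can have a small weight only if he already has a
large utility. One inequality combines these two facts and proves the theorem,
with its original hypotheses and constant. That inequality is also tight for
large markets, so it identifies the best constant as well.

\section{Algorithmic Matching}

We recall the offline model of~\cite{AERCR}. There are $m$ men, called users,
and $n$ women. The pair $(i,j)$ has a known quality $w_{ij}\in[0,1]$. The site
chooses a fractional matching $\bx$, that is,
\[
x_{ij}\ge0,\qquad \sum_j x_{ij}\le1\ \text{ for all }i,\qquad
\sum_i x_{ij}\le1\ \text{ for all }j,
\]
and user $i$ receives utility $u_i:=\sum_j w_{ij}x_{ij}$.

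Let $U(\bw)\subseteq[0,1]^m$ be the set of utility vectors that arise in this
way. It is compact and convex, being a linear image of a polytope. It is also
\emph{downward closed}: by scaling row $i$ of $\bx$, the site can lower $u_i$
to any smaller nonnegative value without affecting anyone else. A \emph{fair}
site chooses a vector $\bu^*\in U(\bw)$ that maximizes the welfare
$\sum_i u_i$.

\subsection{Modeling Self-interested Behavior}

After receiving utility $u$, user $i$ leaves the site, and in each later period
he returns with probability $q_i(u)$. Throughout, the functions
$q_i:[0,1]\to[0,1]$ satisfy the assumptions of~\cite{AERCR}:
\begin{itemize}
\item[(A1)] $q_i$ vanishes at $0$ and at $1$;
\item[(A2)] $q_i$ is twice differentiable;
\item[(A3)] $q_i$ is strictly concave.
\end{itemize}
Write $\bq=(q_1,\dots,q_m)$. In the resulting two-state Markov chain, the
stationary probability that user $i$ is on the site is
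\[
\pi_i(u):=\frac{q_i(u)}{1+q_i(u)},
\]
denoted $\pi_{i,1}$ in~\cite{AERCR}. We need only the following elementary
facts about it. The concavity of $\pi_i$ was noted in~\cite{AERCR}, and we
include a proof.

\begin{observation}\label{obs}
The derivative $\pi_i'=q_i'/(1+q_i)^2$ is continuous and strictly decreasing.
It vanishes at a point $p_i\in(0,1)$, and $\pi_i'(0)=q_i'(0)>0$.
\end{observation}

A \emph{selfish} site chooses the vector $\widehat\bu\in U(\bw)$ that maximizes
the engagement $s(\bu):=\sum_i\pi_i(u_i)$.

\begin{definition}[Price of Anarchy]
With the infimum taken over all nonzero weight matrices with entries in
$[0,1]$,
\[
\PoA(\bq):=\inf_{\bw}\frac{\sum_i\widehat u_i}{\sum_i u_i^*}.
\]
\end{definition}

\section{Bounds on the Price of Anarchy}

This section states the results. Their proofs are in the Supplementary
Information.

Put $H:=\max_i q_i'(0)$ and $h:=\min_i q_i'(0)$. For $c\in[0,h]$, let
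$\overline u_i(c)$ be the solution of $\pi_i'(u)=c$, and let
$L(\bq,c):=\min_i\overline u_i(c)$. By Observation~\ref{obs}, $L(\bq,\cdot)$ is
continuous and decreasing, positive at $0$, and zero at $h$. Hence exactly one
$c\in(0,h)$ satisfies
\begin{equation}\label{eq:c}
c=\frac H2\,L(\bq,c).
\end{equation}
The following is the main theorem (Theorem~1) of~\cite{AERCR}.

\begin{theorem}[Abeliuk et al.]\label{t1}
If $\bq$ satisfies (A1)--(A3) and $c$ solves \eqref{eq:c}, then
\[
\PoA(\bq)\ge L(\bq,c)/2.
\]
\end{theorem}

Our proof shows that, with $\theta_i:=\pi_i'(\widehat u_i)/H$,
\[
\sum_i\widehat u_i\ \ge\
\sum_i\bigl(\theta_i+\widehat u_i-\theta_i\widehat u_i\bigr)\,u_i^*,
\]
and then notes that $\theta_i$ and $\widehat u_i$ cannot both be small.

\subsection{The Best Constant}

The coefficient of $u_i^*$ above depends only on $\widehat u_i$, so we can
minimize it instead of estimating it. Define
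\[
\rho(\bq):=\min_i\ \min_{0\le u\le p_i}
\left[u+(1-u)\,\frac{\pi_i'(u)}{H}\right].
\]
The next result is not needed for Theorem~\ref{t1}.

\begin{theorem}\label{t2}
If $\bq$ satisfies (A1)--(A3) and $c$ solves \eqref{eq:c}, then
\[
\PoA(\bq)\ge\rho(\bq)>L(\bq,c)/2.
\]
Moreover, choose $\ell$ with $q_\ell'(0)=H$, and obtain $\bq^{(N)}$ from $\bq$
by adding $N$ users with return function $q_\ell$. Then
$\PoA(\bq^{(N)})\to\rho(\bq)$ as $N\to\infty$.
\end{theorem}

Thus $\rho(\bq)$ is the best bound that depends on which return functions occur
and not on how many users have each of them.

\begin{example}
Let $q_i(u)=u(1-u)$ for all $i$. Here Theorem~\ref{t1} gives about
$0.18$~\cite[Example~1]{AERCR}. We have $H=1$ and $p_i=1/2$, so $\rho(\bq)$ is
the minimum on $[0,1/2]$ of
\[
g(u)=u+\frac{(1-u)(1-2u)}{(1+u-u^2)^2},\qquad
g'(u)=\frac{(3u-1-u^2)(4-2u-u^2+u^4)}{(1+u-u^2)^3}.
\]
On this interval $g'$ has the sign of $3u-1-u^2$. The minimum is therefore at
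$u=(3-\sqrt5)/2$, and
\[
\PoA(\bq)\ge\rho(\bq)=\frac{5(3-\sqrt5)}8=0.4774\ldots
\]
By Theorem~\ref{t2}, the price of anarchy tends to this value as $m\to\infty$.
\end{example}

\section{Related Work}

The model and Theorem~\ref{t1} are due to Abeliuk et al.~\cite{AERCR}, and we
know of no earlier proof other than theirs. Our comparisons refer to the arXiv
version of their paper; we have not seen the full text of the journal version.
We keep one idea from their proof, namely that every user has either utility
at least $L(\bq,c)$ or marginal engagement greater than $c$.

The method that replaces their duality argument is well known in other
settings. Roughgarden~\cite{R} and Correa, Schulz and
Stier-Moses~\cite{CSS08} bound the inefficiency of selfish routing by combining
a variational inequality with an estimate for each coordinate. The latter
authors also treat proportional allocation by a variational
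inequality~\cite{CSS13}. Bertsimas, Farias and Trichakis~\cite{BFT} use
first-order optimality on a convex set of utility vectors to bound the welfare
lost under proportional fairness, and Cao, Ding and Granot~\cite{CDG} sharpen
their bounds. In that setting the guarantee deteriorates as the number of users
grows. Our tight instance, in which one high-value user competes with many
low-value users, is modeled on the worst case of Johari and
Tsitsiklis~\cite{JT} for proportional allocation. The formula for $\rho$ is an
analogue of their constant $\min_u\,[u+(1-u)^2]=3/4$.

\section{Discussion and Open Problems}

The lower bounds use no property of matchings except that $U(\bw)$ is a
compact, convex, downward-closed subset of $[0,1]^m$. Under (A1)--(A3), they
therefore hold for any platform whose attainable utilities form such a set.
Conversely, a market with a single woman already approaches the worst case.

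We have not determined $\PoA(\bq)$ for a fixed number of users. Nor do we treat
a site that counts the engagement of both sides, for which the set of utilities
need not be downward closed. Finally, all our bounds are for the offline model.
The arXiv version of~\cite{AERCR} also states the bound $L(\bq,c)/2$ for a
greedy online policy. That separate statement fails when each woman's capacity
is enforced, as the Supplementary Text shows. It would be interesting to find
natural conditions on the arrivals that restore it.

\section*{Supplementary Information}

\subsection*{Supplementary Proofs}

\begin{obsone}
The derivative $\pi_i'=q_i'/(1+q_i)^2$ is continuous and strictly decreasing.
It vanishes at a point $p_i\in(0,1)$, and $\pi_i'(0)=q_i'(0)>0$.
\end{obsone}

\begin{proof}
Continuity follows from (A2). The map $z\mapsto z/(1+z)$ is concave and
strictly increasing on $[0,1]$, so $\pi_i$ is strictly concave by (A3), and
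$\pi_i'$ is strictly decreasing. By (A1), $\pi_i(0)=\pi_i(1)=0$, so Rolle's
theorem gives $p_i$. Finally, $q_i'(0)=\pi_i'(0)>\pi_i'(p_i)=0$.
\end{proof}

\begin{thmone}
If $\bq$ satisfies (A1)--(A3) and $c$ solves \eqref{eq:c}, then
$\PoA(\bq)\ge L(\bq,c)/2$.
\end{thmone}

\begin{proof}
Fix $\bw$, and write $L:=L(\bq,c)$ and $\theta_i:=\pi_i'(\widehat u_i)/H$. We
have $\widehat u_i\le p_i$, since otherwise lowering $\widehat u_i$ to $p_i$
would increase $s$. Hence $0\le\theta_i\le1$.

The segment from $\widehat\bu$ to $\bu^*$ lies in $U(\bw)$, where $s$ is
largest at $\widehat\bu$. So the derivative of $s$ at $\widehat\bu$ along this
segment, which is $H\sum_i\theta_i(u_i^*-\widehat u_i)$, is at most $0$. Using
this for the first sum below and $u_i^*\le1$ for the second, we get
\begin{equation}\label{eq:key}
\sum_i\widehat u_i
=\sum_i\theta_i\widehat u_i+\sum_i(1-\theta_i)\widehat u_i
\ \ge\ \sum_i\bigl(\theta_i+\widehat u_i-\theta_i\widehat u_i\bigr)\,u_i^*.
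\end{equation}
As $\theta_i,\widehat u_i\in[0,1]$, the coefficient of $u_i^*$ is at least
$\max\{\theta_i,\widehat u_i\}$. This exceeds $L/2$: either
$\widehat u_i\ge L$, or $\widehat u_i<L\le\overline u_i(c)$ and then
$\theta_i>c/H=L/2$.
\end{proof}

\begin{thmtwo}
If $\bq$ satisfies (A1)--(A3) and $c$ solves \eqref{eq:c}, then
$\PoA(\bq)\ge\rho(\bq)>L(\bq,c)/2$. Moreover, if $q_\ell'(0)=H$ and $\bq^{(N)}$
is obtained by adding $N$ users with return function $q_\ell$, then
$\PoA(\bq^{(N)})\to\rho(\bq)$ as $N\to\infty$.
\end{thmtwo}

\begin{proof}
Since $\widehat u_i\in[0,p_i]$, each coefficient in \eqref{eq:key} is at least
$\rho(\bq)$. Thus $\PoA(\bq)\ge\rho(\bq)$.

Let the minimum defining $\rho(\bq)$ be attained by user $k$ at $u=a$, and put
$\theta:=\pi_k'(a)/H\in[0,1]$, so that $\rho(\bq)=a+(1-a)\theta$. As at the end
of the previous proof, $\rho(\bq)\ge\max\{\theta,a\}>L(\bq,c)/2$.

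Adding copies of $q_\ell$ changes neither $H$ nor $\rho$, so
$\PoA(\bq^{(N)})\ge\rho(\bq)$ for all $N$. It remains to bound
$\PoA(\bq^{(N)})$ from above. Taking $u=p_k$ in the definition shows that
$\rho(\bq)\le p_k<1$, and hence $\theta<1$. Fix $t\in(\theta,1)$. Since
$\pi_\ell'$ is continuous and $\pi_\ell'(0)=H$, all large $N$ satisfy
\begin{equation}\label{eq:N}
t\,\pi_\ell'(1/N)>\theta H=\pi_k'(a).
\end{equation}
Let one woman have weight $1$ with user $k$ and weight $t$ with each of the $N$
new users, and let all other weights be $0$. The optimal welfare is $1$.

Let $y$ be the share of this woman's capacity that a selfish optimum gives to
user $k$, and suppose that $y>a$. Some new user has a share of at most $1/N$,
and so a utility $z\le1/N$. Transferring a small share from $k$ to him is
feasible. By \eqref{eq:N}, it changes $s$ at the rate
\[
t\,\pi_\ell'(z)-\pi_k'(y)\ \ge\ t\,\pi_\ell'(1/N)-\pi_k'(a)\ >\ 0,
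\]
which contradicts optimality. So $y\le a$, and the selfish welfare is at most
$y+(1-y)t\le a+(1-a)t$. Therefore
$\limsup_N\PoA(\bq^{(N)})\le a+(1-a)t$. Letting $t$ decrease to $\theta$
completes the proof.
\end{proof}

\section*{Supplementary Text -- The Online Model}

In the online model of~\cite{AERCR}, users arrive one at a time. The greedy
policy gives user $i$ shares that maximize $\pi_i(u_i)$, subject to
$\sum_j x_{ij}\le1$ and to the capacities $\sum_{k\le i}x_{kj}\le1$. Theorem~2
of the arXiv version asserts that this policy obtains at least the fraction
$L(\bq,c)/2$ of the optimal welfare.

Take one woman and two users, with $q_1(u)=q_2(u)=u(1-u)$,
$w_{11}=\varepsilon\in(0,1/2)$ and $w_{21}=1$. Since $\pi_1$ is strictly
increasing on $[0,1/2]$, the policy sets $x_{11}=1$ and leaves nothing for the
second user. Its welfare is $\varepsilon$, while the optimum is $1$. As
$\varepsilon$ can be arbitrarily small, this policy has no positive guarantee
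that depends on $\bq$ alone.

\end{document}
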